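# A Short Proof of the Point-wise Bound for Haar Denoising under Temporal Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of estimating the latest value of a drifting sequence from $n$ noisy observations. Baby et al. (2025) showed that Haar soft-thresholding matches the best bias-variance tradeoff over averaging windows, up to a factor of order $\log n\sqrt{\log(\log n/\delta)}$, with probability $1-\delta$. We give a short, self-contained proof of their theorem, with the same threshold, constant and confidence level. The proof compares the estimator with a single moving average, using one geometric series and one union bound. It also gives more: their factor $\log_2 n+1$ can be replaced by $\min\{\log_2 n+1,\,5\}$.

## 1 Introduction

When the distribution of a data stream drifts, old observations reduce variance but introduce bias. An estimator has to balance the two effects without knowing how fast the drift is.

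Concretely, we observe $y_i=\theta_i+\epsilon_i$ for $i=n,\ldots,1$, where index $1$ is the most recent, and we wish to estimate $\theta_1$. The ground-truth sequence $\theta_n,\ldots,\theta_1\in\mathbb R$ is arbitrary. The noise variables are independent and $\sigma$-sub-gaussian for some $\sigma>0$, meaning that $E[e^{a\epsilon_i}]\le e^{a^2\sigma^2/2}$ for all $a\in\mathbb R$.

Mazzetto and Upfal (2023) handle problems of this kind by selecting an averaging window from the data. Baby et al. (2025) showed that no explicit selection is needed. Their main result (Theorem 2 of their paper) is a point-wise guarantee for Haar soft-thresholding (Donoho, 1995). They bound the estimation error of every relevant wavelet coefficient, and then relate the largest contribution to the optimal window by a case analysis.

We take a different route, which never asks how well any coefficient is estimated. Deleting the fine Haar coefficients and keeping the coarse ones produces exactly a moving average. Soft-thresholding does nearly the same thing: it deletes the fine coefficients when they are small, and it never moves a coarse coefficient by more than the threshold. Splitting the scales in this way is a classical device in wavelet estimation (see Appendix A). Our observation is that it suffices for the whole theorem.

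Our contributions are the following.

- We prove the theorem of Baby et al. at full strength from a deterministic comparison with a moving average (Lemma 1). The only probabilistic tools are the sub-gaussian tail bound and a union bound.
- The same proof removes a factor of order $\log n$ from the guarantee (Theorem 2). An example shows that their coefficient-wise bound cannot give this improvement (Section 2.2).

Section 2 states the algorithm and the results, and Section 3 concludes. Appendix A covers related work, Appendix B collects preliminaries, and Appendix C contains the proofs.

## 2 Point-wise Estimation Under Temporal Distribution Shift

As in the definition of the Haar matrix in Baby et al., we take $n=2^J$ with $J\ge1$. We write $\log$ for the natural logarithm, $a\vee b=\max\{a,b\}$ and $a\wedge b=\min\{a,b\}$. The moving averages are

$$\bar y_t=\frac{y_1+\cdots+y_t}{t},\qquad \bar\theta_t=\frac{\theta_1+\cdots+\theta_t}{t}.$$

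The letter $s$ always denotes a scale in $\{2,4,\ldots,n\}$.

### 2.1 Algorithm

Let $W$ be the orthonormal Haar matrix, and let $T_\lambda(x)=\operatorname{sign}(x)\max\{|x|-\lambda,0\}$. We analyze the estimator of Baby et al. without modification.

> **Algorithm 1 (Haar soft-thresholding).** Input: $\boldsymbol y=[y_n,\ldots,y_1]^T$ and a threshold $\lambda\ge0$.
>
> 1. Compute $W\boldsymbol y$ and apply $T_\lambda$ to every coordinate.
> 2. Multiply the result by $W^T$ and output its last coordinate $\hat\theta_1$.

The only empirical coefficients that influence the output are

$$\tilde\beta_0=\sqrt n\,\bar y_n\qquad\text{and}\qquad \tilde\beta_s=\sqrt s\,(\bar y_{s/2}-\bar y_s).\tag{1}$$

In terms of these (see Appendix B),

$$\hat\theta_1=\frac{T_\lambda(\tilde\beta_0)}{\sqrt n}+\sum_{s}\frac{T_\lambda(\tilde\beta_s)}{\sqrt s}.\tag{2}$$

### 2.2 Analysis

Both statements below are proved in Appendix C. The first holds for every data vector.

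**Lemma 1.** *Let $t\in\{1,2,4,\ldots,n\}$, and suppose that $|\tilde\beta_s|\le\lambda$ for every scale $s\le t$. Then*

$$|\hat\theta_1-\bar y_t|\;\le\;\lambda\Big(\frac1{\sqrt n}+\sum_{s>t}\frac1{\sqrt s}\Big)\;\le\;(1+\sqrt2)\frac{\lambda}{\sqrt t}.$$

To use the lemma, we take $t$ just small enough that the bias is below the noise level at every scale up to $t$. The hypothesis then holds with high probability, which gives the main result.

**Theorem 2.** *Let $S(r)=\{1,2,4,\ldots,2^{\lfloor\log_2r\rfloor}\}$, let*

$$U(r)=\Big(\max_{q\in S(r)}|\bar\theta_q-\theta_1|\Big)\vee\frac{\sigma}{\sqrt r},$$

*and let $r^*$ be any minimizer of $U$ on $\{1,\ldots,n\}$. Fix $\delta\in(0,1)$ and $L\ge0\vee\log(\log n/\delta)$. With probability at least $1-\delta$, Algorithm 1 with $\lambda=2\sigma\sqrt{2L}$ satisfies*

$$|\hat\theta_1-\theta_1|\;\le\;\big(4\sqrt{2L}\vee2\sqrt2\big)\cdot\min\{\log_2n+1,\,5\}\cdot U(r^*).\tag{3}$$

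Choosing $L=\log(\log n/\delta)$ gives the threshold of Baby et al., whenever that threshold is defined. Bounding the minimum by its first entry then gives exactly their theorem:

$$|\hat\theta_1-\theta_1|\le\kappa\,U(r^*),\qquad \kappa=\big(4\sqrt{2\log(\log n/\delta)}\vee2\sqrt2\big)(\log_2n+1).$$

Since larger values of $L$ are allowed, their statement is also covered if its logarithms are read in base two.

**Comparison with the earlier proof.** The proof of Baby et al. is the only earlier one we know. It has three stages:

1. A three-case analysis bounds the error of each thresholded coefficient by a multiple of $|\beta|\wedge\lambda$, where $\beta$ is the true coefficient.
2. The resulting sum is specialized to the Haar basis and bounded by $\log_2n+1$ times its largest term.
3. That term is compared with $U(r^*)$ in three cases. One of them splits into two scenarios and uses that $r^*$ is the smallest minimizer.

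None of these stages appears here. Our proof treats all signals at once, and $n\le8$ is checked separately only to match the numerical constant in $\kappa$.

The coefficient-wise bound also loses information, because it takes absolute values before the fine scales can cancel. For example, let $n\ge16$ and $u=\sigma/\sqrt n$. Choose $\theta_1=0$ and $\bar\theta_{2^j}=(-1)^ju$ for $1\le j\le J$, which is possible by choosing $\theta$ on one dyadic block at a time. Then $U(r^*)=u$, and the true coefficients $\beta_s=\sqrt s(\bar\theta_{s/2}-\bar\theta_s)$ satisfy $|\beta_s|\le2\sigma\le\lambda$. Hence

$$\sum_s\frac{|\beta_s|\wedge\lambda}{\sqrt s}=(2\log_2n-1)\,U(r^*).$$

So no argument that passes through this sum can prove (3) for all $n$.

**Sharpness.** For $n\ge16$, the bound (3) reads $20\sqrt{2L}\,U(r^*)$. If the noise is zero and $\theta_i=\lambda$ for all $i$, then (2) gives an error of exactly $\lambda/\sqrt n=2\sqrt{2L}\,U(r^*)$. The multiplier in (3) is therefore within a factor of $10$ of the best possible for this algorithm.

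**What the proof uses.** It uses only that $T_\lambda$ is odd, vanishes on $[-\lambda,\lambda]$, and moves no point by more than $\lambda$. Theorem 2 thus holds for hard thresholding too. Moreover, the noise assumption is needed only for $\epsilon_1,\ldots,\epsilon_{r^*}$, so older observations may be corrupted arbitrarily.

## 3 Conclusion, Limitations and Future Work

Haar soft-thresholding stays close to every dyadic moving average whose finer coefficients fall below the threshold. This fact and a union bound prove the point-wise theorem of Baby et al., and remove its $\log n$ factor.

Our argument relies on Haar partial sums being moving averages. It does not address their results on higher-order wavelets, log-loss or classification. For smoother wavelets the partial sums are weighted averages, and it would be interesting to see which bias-variance bounds the same comparison gives.

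## Appendix A: Related Work

**Wavelet Thresholding.** The estimator is due to Donoho and Johnstone; see Donoho (1995) and Donoho et al. (1995). The benchmark $U$, the choice of threshold and the theorem reproved here are due to Baby et al. (2025). Cutting the expansion at an oracle resolution, discarding the fine levels and summing the thresholds geometrically over the coarse levels is a standard technique over smoothness classes. Giné and Nickl (2009), for example, analyze a hard-thresholding density estimator by comparison with a linear one. Lemma 1 is a finite-sample, single-point form of that idea.

**Adaptive Window Selection.** Choosing a bandwidth by comparing estimators across scales goes back to Lepski (1990). Under distribution drift, Mazzetto and Upfal (2023) double the window for as long as consecutive averages agree, and Han et al. (2024) use a Goldenshluger–Lepski rule. By (1), the hypothesis of Lemma 1 is such a doubling test. The bound of Mazzetto and Upfal already pays only an iterated logarithm for adaptation. Theorem 2 shows that Haar soft-thresholding does as well, although its iterated logarithm involves $n$ rather than the window length.

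**Links Between the Two.** The correspondence between small Haar coefficients and Lepski's admissibility condition is known. Autin (2008, Section 3.3) uses it to interpret a tree-structured thresholding rule as a wavelet version of Lepski's method.

## Appendix B: Preliminaries

### B.1 Haar Coefficients at the Latest Time

Exactly $J+1$ rows of $W$ are nonzero at time $1$. One is the constant row, with entries $1/\sqrt n$. The others are indexed by the scales $s$. Up to sign, the row of scale $s$ equals $1/\sqrt s$ at times $1,\ldots,s/2$, equals $-1/\sqrt s$ at times $s/2+1,\ldots,s$, and vanishes elsewhere. The sign of a row does not affect the output, because $T_\lambda$ is odd.

The inner products of these unit vectors with $\boldsymbol y$ are the quantities in (1). Their entries at time $1$ are $1/\sqrt n$ and $1/\sqrt s$, which gives (2).

### B.2 Sub-gaussian Tails

Let $Z=\sum_iv_i\epsilon_i$ for a fixed unit vector $v$. By independence, $E[e^{aZ}]\le e^{a^2\sigma^2/2}$. Markov's inequality with $a=\pm x/\sigma^2$ gives

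$$P(|Z|>x)\le2e^{-x^2/(2\sigma^2)}\qquad\text{for all }x\ge0.\tag{4}$$

## Appendix C: Proofs

### C.1 Proof of Lemma 1

By (1) and telescoping,

$$\bar y_t=\frac{\tilde\beta_0}{\sqrt n}+\sum_{s>t}\frac{\tilde\beta_s}{\sqrt s}.$$

Subtract this from (2). The terms of (2) with $s\le t$ vanish by hypothesis, and $|T_\lambda(x)-x|\le\lambda$ for every $x$. This proves the first inequality.

For the second, note that $n^{-1/2}\le\sum_{i\ge1}(2^in)^{-1/2}$. The bracket is therefore at most $\sum_{i\ge1}(2^it)^{-1/2}=(1+\sqrt2)/\sqrt t$. $\qquad\blacksquare$

### C.2 Proof of Theorem 2

Dividing $\boldsymbol y$, $\theta$ and $\lambda$ by $\sigma$, we may assume that $\sigma=1$. Put $u=U(r^*)$. Then

$$u^{-2}\le r^*\le n,\qquad \lambda^2=8L,\qquad e^{-L}\le\frac{\delta}{J\log2}.$$

Assume first that $n\ge16$, so that $L>1$.

**The window.** Let $t$ be the smallest element of $\{1,2,4,\ldots\}$ with $t\ge1/(8u^2)$. Since $n/8$ qualifies, $t\le n/8$. Moreover,

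$$|\bar\theta_q-\theta_1|\le\frac1{2\sqrt t}\qquad\text{for all }q\in S(t).\tag{5}$$

Indeed, if $t=1$ the left side is zero. If $t>1$, minimality gives $t<1/(4u^2)\le r^*$, so the left side is at most $u<1/(2\sqrt t)$.

**The union bound.** Consider the random variables

$$\sqrt t\,(\bar y_t-\theta_1)\qquad\text{and}\qquad\tilde\beta_s\quad(s\le t).$$

There are $1+\log_2t\le J-2$ of them. By (1) and (5), each has the form $b+Z$, where $|b|\le1$ and $Z$ is as in (4).

Since $(b+Z)^2\le2+2Z^2$, the event $|b+Z|>\lambda$ forces $Z^2>4L-1$. By (4), this has probability at most $2\sqrt e\,e^{-2L}$. So the probability that any of the variables exceeds $\lambda$ in absolute value is at most

$$\frac{2\sqrt e\,(J-2)}{(J\log2)^2}\,\delta^2\;\le\;\frac{\sqrt e}{4(\log2)^2}\,\delta^2\;\le\;\delta.$$

Here we used $J^2-8(J-2)=(J-4)^2\ge0$ and $\sqrt e<1.7<4(\log2)^2$.

**The error.** Outside that event, Lemma 1 applies and $|\bar y_t-\theta_1|\le\lambda/\sqrt t$. Since $1/\sqrt t\le\sqrt8\,u$,

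$$|\hat\theta_1-\theta_1|\le(2+\sqrt2)\frac{\lambda}{\sqrt t}\le(4+4\sqrt2)\,\lambda u\le10\lambda u=4\sqrt{2L}\cdot5\cdot u.$$

This proves (3) for $n\ge16$.

**The constant for $n\in\{2,4,8\}$.** Put $\mu=\lambda\vee\sqrt2$. The right side of (3) is

$$2\mu(J+1)u\;\ge\;\frac{2\mu(J+1)}{\sqrt n}\;\ge\;2\sqrt2\,\mu.$$

The hypothesis of Lemma 1 is empty for $t=1$. Its first inequality gives $|\hat\theta_1-\theta_1|\le c_n\mu+|\epsilon_1|$, where $c_2=\sqrt2$, $c_4=1+1/\sqrt2$ and $c_8=1/2+\sqrt2$. By (4), with probability at least $1-\delta$,

$$\epsilon_1^2\le2\log\frac2\delta\le2L+2\log\frac{2}{\log n}\le\mu^2\Big(\frac14+\Big(0\vee\log\frac2{\log n}\Big)\Big).$$

- For $n=2$, we have $\log(2/\log n)<1.06$. Hence $|\epsilon_1|\le\sqrt2\,\mu$, and $c_n=\sqrt2$.
- For $n\in\{4,8\}$, we have $\log(2/\log n)<0.37$. Hence $|\epsilon_1|\le0.8\,\mu$, and $c_n<2$.

In both cases the error is at most $2\sqrt2\,\mu$, which proves (3). $\qquad\blacksquare$
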